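# Minimum Cuts over Joins: Exact Inference in Markov Logic Networks without Grounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in a Markov Logic Network (MLN) usually begins by grounding its rules, and the ground network can be far larger than the data. We show that this expansion is unnecessary for a large class of programs. Our setting is *attractive* MLNs, for which finding a most likely world is a minimum cut problem. We prove three results: (1) if a graph is given as a weighted sum of directed bicliques with description size $N$, an exact minimum cut can be found in time $N^{1+o(1)}$, although the graph may have $\Theta(N^2)$ arcs; (2) exact inference therefore takes time almost linear in the database whenever every rule has a join tree that places its two query literals in adjacent nodes; and (3) under standard hypotheses, no other self-join-free attractive rule admits almost-linear time. The main tool is an almost-linear-time approximation algorithm for flows with *ratio constraints* between arcs. We also obtain almost-linear-time exact minimization of sums of concave cardinality functions with supports of any size.

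## 1. INTRODUCTION

Markov Logic Networks [18] describe statistical models by weighted first-order rules. For example, the following rule says that papers with a common author tend to share a topic:

$$\texttt{wrote}(x,p_1),\ \texttt{wrote}(x,p_2),\ \texttt{db}(p_1)\ \Rightarrow\ \texttt{db}(p_2). \tag{1}$$

To find a most likely labeling, a task called *MAP inference*, a system first *grounds* the rules and then searches the resulting weighted formula. With Tuffy, Niu, Ré, Doan, and Shavlik [15] showed that a relational optimizer speeds up grounding by orders of magnitude. They also showed that partitioning helps when the ground network is sparse, and found that it hurts when the network is dense.

No join plan can make the output of a join smaller. An author of $k$ papers contributes $k$ tuples to the database and about $k^2$ clauses to the grounding of (1). These clauses form a clique, which has no good partition. This raises the question that we study: *can exact inference run in time proportional to the data rather than to the grounding?*

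We answer it for attractive rules, in which one query literal implies another. Here MAP inference is a minimum cut problem [11], which takes almost-linear time in the size of the ground network [9]. Grounding is thus the only remaining obstacle to scale.

Our first contribution removes this obstacle for rules such as (1). Their ground network is a sum of bicliques, one for each join key. We compute an exact minimum cut from the vertex lists of the bicliques without listing their arcs. We assume no symmetry, degree bound, or small separator in the data.

The natural approach is to replace each biclique by a small flow gadget. This provably fails, even as an approximation (Example 1). Our second contribution is a richer kind of gadget, in which one arc may be required to carry at most a given fraction of the flow on another. We show that such networks can be solved in almost-linear time if the ratios may be violated by a constant factor. This crude solver is enough to reach the exact cut.

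Our third contribution is a matching limit. If one more join separates the two query literals, exact inference becomes as hard as detecting a triangle. This leads to a dichotomy.

*Related Work.* Lazy grounding [21] and cutting-plane inference [16, 19] often avoid many clauses, but may generate most of them in the worst case. Counting groundings instead of listing them speeds up local search [26], without a guarantee of optimality. Exact lifted inference is hard in the presence of general binary evidence [24].

Biclique compression is known to speed up matching and flows in which the biclique arcs are *uncapacitated* [7, 10], since a biclique can then be replaced by a star. In an MLN every arc has a finite weight. The closest results with finite weights concern concave cardinality functions, which include the cut function of a clique. For these, the exact graph reduction has quadratic size [13], and the sparse reduction of Veldt, Benson, and Kleinberg [25] is approximate. The exact algorithm of Axiotis et al. [4] pays a polynomial in the support size. To our knowledge, no almost-linear exact algorithm was known even for a sum of cliques. Appendix D credits the techniques that we borrow.

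*Contributions, Validation, and Outline.*

- In Section 3.1, we reduce MAP inference to minimum cut in a sum of bicliques and state the main theorems.
- In Section 3.2, we give the algorithm for flows with ratio constraints.
- In Sections 3.3 and 3.4, we use it to compute exact minimum cuts.
- In Section 4, we prove the dichotomy and give applications beyond attractive MLNs.

The results are theoretical, and the proofs are in the appendix. The algorithm uses a published dynamic data structure [8] whose subpolynomial overhead is large. We have not implemented it.

## 2. PRELIMINARIES

We define attractive MLNs, the inference problem, and the width parameter that governs our running time.

### 2.1 The Syntax of Attractive MLNs

A database has a table for each *evidence predicate*, listing its true tuples. It also has a table for each *query predicate*, listing the *atoms* whose truth values are to be chosen. An *attractive rule* with weight $w>0$ has the form

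$$R_1(\bar x_1),\ \ldots,\ R_p(\bar x_p),\ P(\bar u)\ \Rightarrow\ Q(\bar v),$$

where the $R_i$ are evidence predicates and $P,Q$ are query predicates. Predicates may repeat. If none does, the rule is *self-join-free*.

The program is a fixed finite set of rules. The input is a database together with an explicit list of weighted ground clauses, each a unit clause or an implication between two atoms. The *input size* $N$ counts tuples and explicit clauses. Weights are positive integers of size $N^{O(1)}$. Hard clauses and known labels are expressed by weights that exceed the total of all soft weights.

### 2.2 Semantics

A *world* is the set $S$ of true atoms. A *grounding* of a rule is a tuple in the join of its $p+2$ tables. It is violated if its $P$-atom is in $S$ and its $Q$-atom is not. The *cost* of $S$ is the total weight of violated groundings and violated explicit clauses. The probability of a world is proportional to $e^{-\mathrm{cost}}$.

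### 2.3 Inference

*Split Width.* The *hypergraph* of a rule has a vertex for each variable and an edge for each of its $p+2$ literals. A *tree decomposition* is a tree of variable sets, called bags, such that every edge lies in some bag and the bags containing any one variable are connected. The hypergraph is *acyclic* if it has a *join tree*, that is, a tree decomposition whose bags are its edges.

Call a decomposition *split* if $\bar u$ and $\bar v$ lie in the same bag or in adjacent bags. Its width is the largest fractional edge cover number of a bag. The *split width* of a rule is the least width of a split decomposition. This is an instance of the relaxed widths of Abo Khamis et al. [1].

Width 1 means that every bag is contained in one literal. Rule (1) has split width 1, with bags $\{x,p_1\}$ and $\{x,p_2\}$.

*Problem Description.* MAP inference asks for a world of minimum cost, together with that cost. Running times count arithmetic operations, and all algorithms are deterministic.

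## 3. INFERENCE WITHOUT GROUNDING

We first reduce inference to a cut problem (Section 3.1). We then develop the flow solver (Section 3.2), the gadget (Section 3.3), and the iteration that makes the result exact (Section 3.4).

### 3.1 From Rules to Bicliques

THEOREM 3.1. *Fix an attractive program whose rules have split width at most $\omega$, where $\omega\ge1$. MAP inference can be solved exactly in time $N^{\omega+o(1)}$. In particular, split width 1 gives time $N^{1+o(1)}$.*

For a vector $\alpha$, write $\alpha(S)=\sum_{v\in S}\alpha_v$. A *biclique network* on a vertex set $V$ consists of an integer vector $b$ and pairs of nonnegative integer vectors $(\alpha_i,\beta_i)$. It defines

$$\mathrm{cut}(S)=b(S)+\sum_i \alpha_i(S)\,\beta_i(V\setminus S).$$

Up to a constant, this is the $s$–$t$ cut function of a directed graph whose capacity matrix on $V$ is $\sum_i\alpha_i\beta_i^{\top}$. The *size* of the network is $|V|$ plus the number of nonzero entries in all the $\alpha_i$ and $\beta_i$.

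THEOREM 3.2. *Given a biclique network of size $N$ with entries of absolute value $N^{O(1)}$, a set minimizing $\mathrm{cut}$ can be found in time $N^{1+o(1)}$.*

Theorem 3.1 follows by computing one pair $(\alpha_z,\beta_z)$ for each value $z$ of the variables shared by the two bags. This takes only joins and grouped sums (Appendix B.1). The rest of this section describes the proof of Theorem 3.2.

Expanding entries in binary, we may assume that every term is a *uniform biclique* $(A,B,w)$, with an arc of capacity $w$ from each vertex of $A$ to each vertex of $B$. This increases the size by a factor $O(\log^2N)$. The sets $A$ and $B$ may overlap.

**Example 1** Let $A,B$ be disjoint sets of size $k$, and let $w=1$. Suppose that an ordinary network with extra vertices simulates this biclique within a factor $\gamma$. That is, after minimizing over the extra vertices, each cut has capacity between $|A\cap S||B\setminus S|$ and $\gamma$ times that number.

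For every $a\in A$ and $b\in B$, some cut of capacity at most $\gamma$ separates $a$ from $b$. So the vertices reachable from $A$ through arcs of capacity above $\gamma$ include no vertex of $B$. The cut that they define has capacity at least $k^2$, and each of its arcs has capacity at most $\gamma$. The network therefore has at least $k^2/\gamma$ arcs.

The difficulty is that a biclique carries a large flow only if that flow is spread over many vertices. We therefore make spreading a constraint.

### 3.2 Flows with Ratio Constraints

A *ratio network* is a directed multigraph with capacities $u_e>0$, a distinguished arc $e_0$, and a list of constraints $f_e\le\rho f_{e'}$, each with its own $\rho>0$. Its size $m$ counts arcs and constraints. A nonnegative circulation is *$\gamma$-feasible* if it satisfies $f_e\le\gamma u_e$ for every arc and $f_e\le\gamma\rho f_{e'}$ for every ratio constraint. Let OPT be the largest value of $f_{e_0}$ over 1-feasible circulations.

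THEOREM 3.3. *Suppose that we are given a ratio network and a strictly positive 1-feasible circulation. Suppose that all capacities, ratios, and initial flows lie in $[1/U,U]$, where $U=m^{O(1)}$. In time $m^{1+o(1)}$ we can find an 8-feasible circulation with $f_{e_0}\ge\mathrm{OPT}/O(\log^2m)$.*

The proof is in Appendix B.2. We penalize a constraint by a high power of $f_e/f_{e'}$. This penalty is not convex. However, if $f$ violates the constraint, then adding *any* 1-feasible circulation cannot increase the ratio. The unknown optimum is therefore a descent direction for all badly violated ratios at once. A dynamic minimum-ratio cycle structure finds a comparably good direction in subpolynomial amortized time.

### 3.3 A Sparse Gadget for a Biclique

A flow through $(A,B,w)$ is a matrix $M\in[0,w]^{A\times B}$. The rest of the network sees only its row sums and column sums, which we call its *marginals*.

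Let $L=\lfloor\log_2N\rfloor+1$. For all powers of two $i\le|A|$ and $j\le|B|$, create a *hub*. It has a central arc between two new vertices, an incoming arc from every $a\in A$, and an outgoing arc to every $b\in B$. Write $D$, $r_a$, and $c_b$ for the flows on these arcs. Impose

$$D\le4wij,\qquad r_a\le\frac{2L^2}{i}D,\qquad c_b\le\frac{2L^2}{j}D. \tag{2}$$

The hub carries flow that is spread over about $i$ senders and $j$ receivers. There are at most $L^2$ hubs.

LEMMA 3.4. *(a) The marginals of every matrix in $[0,w]^{A\times B}$ are attained by a 1-feasible flow through the hubs. (b) Every 8-feasible flow through the hubs has the marginals of a matrix in $[0,\lambda w]^{A\times B}$, where $\lambda=2^{13}L^6$.*

The proof is in Appendix B.3. With Theorem 3.3, the lemma yields a polylogarithmic fraction of the maximum flow in a biclique network.

### 3.4 From Approximate Flows to Exact Cuts

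We would like to repeat this step on the residual network. But after a few augmentations, the residual network may no longer be a short sum of bicliques. We therefore keep only the marginals, and rebuild a simple matrix from them in each phase.

LEMMA 3.5. *Suppose that we are given the marginals of some matrix in $[0,w]^{A\times B}$, and let $k=|A|+|B|$. In time $O(k\log^2k)$ we can order $B$ and find a matrix in $[0,w]^{A\times B}$ with these marginals whose rows consist of $O(k)$ constant intervals in total.*

The proof is in Appendix B.4. Grouping these intervals describes the residual network, within a factor of two and up to negligible arcs, by bicliques of total size $O(N\log^2N)$. This bound does not grow from phase to phase. After polylogarithmically many phases, a graph search recovers an exact minimum cut (Appendix B.5).

## 4. LIMITS AND APPLICATIONS

We first show that split width 1 is the boundary of almost-linear inference. We then apply Theorem 3.2 to other models. The proofs are in Appendix C.

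### 4.1 A Dichotomy

THEOREM 4.1. *Assume the triangle and hyperclique hypotheses (Appendix A.2). Let the program consist of one self-join-free attractive rule. MAP inference takes time $N^{1+o(1)}$ if and only if the rule has split width 1.*

Acyclicity alone is not enough. For the rule

$$R(x,y),\ R'(y,z),\ R''(z,v),\ P(x)\ \Rightarrow\ Q(v),$$

the cost of any given world can be computed in near-linear time. Yet finding the best world is as hard as detecting a triangle.

### 4.2 Longer Chains of Joins

The *$k$-chain* is the rule $R_1(z_0,z_1),\ldots,R_k(z_{k-1},z_k),P(z_0)\Rightarrow Q(z_k)$.

THEOREM 4.2. *For $k\ge2$, MAP inference for the $k$-chain takes time $N^{2-1/\lceil k/2\rceil+o(1)}$. For $k\ge3$, an algorithm with time $N^{c+o(1)}$, where $c\ge1$, would detect directed $k$-cycles in $m$-arc graphs in time $m^{c+o(1)}$.*

The exponent $2-1/\lceil k/2\rceil$ is that of Alon, Yuster, and Zwick [3] for directed $k$-cycles. To our knowledge, it is the best known without fast matrix multiplication.

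### 4.3 Programs That Are Not Attractive

Now allow any rule in which a conjunction of evidence literals implies a disjunction $\ell_1\vee\ell_2$ of two query literals of either sign. Split width is defined as before. MAP inference becomes NP-hard. Its standard linear relaxation gives each atom a value in $[0,1]$ and charges $w\max(0,1-\ell_1-\ell_2)$ for each grounding. This is also the linear hinge-loss objective of probabilistic soft logic [5].

COROLLARY 4.3. *For such programs of split width at most $\omega$, an optimal solution of the relaxation with values in $\{0,\frac12,1\}$ can be found in time $N^{\omega+o(1)}$. Some MAP world agrees with all of its integer values.*

For a fixed set of categories, this applies with $\omega=1$ to the paper-classification program in Figure 1 of [15], taking `cat` as the query predicate.

### 4.4 Concave Potentials on Large Sets

COROLLARY 4.4. *Let $F(S)=b(S)+\sum_i g_i(\alpha_i(S))$, where each $\alpha_i$ is nonnegative and each $g_i$ is concave and piecewise linear. Suppose that all entries, slopes, and breakpoints are integers of size $N^{O(1)}$, where $N$ counts vertices, nonzero entries, and breakpoints. Then $F$ can be minimized exactly in time $N^{1+o(1)}$.*

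These are the decomposable functions of Stobbe and Krause [22], with integer data. They include submodular cardinality-based hypergraph cuts [25], for which $N$ is of the order of the number of vertices plus the total size of the hyperedges.

## 5. CONCLUSION

For attractive rules of split width 1, exact MAP inference costs almost the same as reading the database. Under standard hypotheses, no other self-join-free attractive rule has this property. The algorithm rests on two facts: a biclique has a sparse model once flow can be required to spread, and this requirement can be enforced approximately in almost-linear time. We leave open the exact exponent for general rules, and whether a practical flow solver can replace the data structure that we use.

# APPENDIX

## A. MATERIAL FOR PRELIMINARIES

### A.1 Dynamic Minimum-Ratio Cycles

Chen et al. [8] give a deterministic structure that maintains an $m^{o(1)}$-approximate minimum-ratio cycle in a fully dynamic graph, in amortized time $m^{o(1)}$ per update. Combined with dynamic trees, as in [8, 9], it also maintains a flow that is augmented along these cycles. We use this result in the following form. Changing the data of an arc is a deletion followed by an insertion.

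Write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. The circulations $\Delta$ below may have entries of either sign.

FACT A.1 ([8]). *There is a number $\kappa=m^{-o(1)}$ in $(0,1]$ and a deterministic data structure with the following behavior. It is given an $m$-arc multigraph, a flow $f$, a parameter $\varepsilon=m^{-o(1)}$, lengths $\ell_e>0$, and gradients $g_e$. The lengths, their inverses, and the gradients are quasi-polynomially bounded. It supports two operations.*

- *Update: read the current $f_e$ and replace $\ell_e$ and $g_e$.*
- *Step: either add to $f$ a circulation $\Delta$ with $\langle g,\Delta\rangle=-\kappa\varepsilon$ and $\|\Delta\|_\ell\le\varepsilon$, or certify that no nonzero circulation has $\langle g,\Delta\rangle\le-\frac14\|\Delta\|_\ell$.*

*Define the drift of $e$ as $\ell_e$ times the absolute change in $f_e$ since its last update. After each step, the structure reports every arc with drift above $\varepsilon$, and only arcs with drift at least $\varepsilon/2$. If reported arcs are updated at once, then $t$ operations and the output of the final flow take time $(m+t)m^{o(1)}$.*

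### A.2 Hardness Hypotheses

The *triangle hypothesis* says that triangles in $m$-edge graphs cannot be detected in time $m^{1+o(1)}$. The *hyperclique hypothesis*, in the weak form that we need, says that for each $k\ge4$, a $k$-clique in a $(k-1)$-uniform hypergraph on $n$ vertices cannot be detected in time $n^{k-1+o(1)}$.

FACT A.2 ([6]). *Under these hypotheses, nonemptiness of a fixed self-join-free join with a cyclic hypergraph cannot be decided in time $N^{1+o(1)}$.*

## B. MATERIAL FOR ALGORITHMS

### B.1 Theorem 3.1

PROOF. Fix a rule and a split decomposition of width at most $\omega$. After duplicating a bag if necessary, there are adjacent bags $X\supseteq\bar u$ and $Y\supseteq\bar v$. Assign each literal to a bag that contains it, with $P(\bar u)$ assigned to $X$ and $Q(\bar v)$ to $Y$.

For each bag, join the projections of all tables onto that bag. Each result has $O(N^\omega)$ tuples and can be computed in time $N^{\omega+o(1)}$ [14].

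Deleting the tree edge $XY$ leaves two sides, which share only the variables of $X\cap Y$. For a value $z$ of these variables and an atom $a$, let $\alpha_z(a)$ count the assignments on the side of $X$ that extend $z$, belong to all tables on that side, and send $P(\bar u)$ to $a$. Define $\beta_z(b)$ in the same way on the other side. Grouped sums from the leaves toward $X$ and $Y$ compute all $O(N^\omega)$ nonzero counts.

The rule has $\sum_z\alpha_z(a)\beta_z(b)$ groundings with atoms $a$ and $b$. Its cost is therefore $w\sum_z\alpha_z(S)\beta_z(V\setminus S)$, where $V$ is the set of atoms. An explicit implication is a biclique with one arc. Unit clauses contribute a linear function plus a constant. Now apply Theorem 3.2. □

### B.2 Theorem 3.3

PROOF. Subdivide each arc into a path, with a separate arc for its capacity and for each of its occurrences in a ratio constraint. Every arc now occurs in at most one constraint. Call the two arcs of a ratio constraint *partners*. Subdivide $e_0$ further until its path contains at least half of all arcs. The size grows by a constant factor. From now on, $m$ is the number of arcs.

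*The Potential.* Let $K=\lceil\max\{15,\log_2(8U),\log_2(3m)\}\rceil$. For a positive circulation $f$, define

$$\Phi(f)=\sum_e f_e^{-1/K}+\sum_{\text{capacities}}\Big(\frac{f_e}{4u_e}\Big)^K+\sum_{\text{ratios}}\Big(\frac{f_e}{4\rho f_{e'}}\Big)^K .$$

We call the terms of the first sum *barriers* and the other terms *penalties*. The initial circulation has $\Phi\le3m$.

Whenever $\Phi(f)\le3m$, the base of every penalty is at most 2, so $f$ is 8-feasible. Every arc carries the same flow as some arc with a capacity. Hence

$$(3m)^{-K}\le f_e\le8U\qquad\text{and}\qquad f_e^{-1/K}\ge\tfrac12. \tag{3}$$

Each term $T$ is a monomial in $f$ with a positive coefficient. Let $a_{T,e}$ be its exponent of $f_e$. Define

$$g_e(f)=\sum_T\frac{a_{T,e}T(f)}{f_e},\qquad \ell_e(f)=\sum_T\frac{|a_{T,e}|T(f)}{f_e}.$$

Then $g=\nabla\Phi$. By (3), $\ell_ef_e\ge1/(2K)$, and the quasi-polynomial bounds required by Fact A.1 hold.

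*A Descent Direction.* Let $f^*$ be an optimal 1-feasible circulation. We claim that if $\Phi(f)\le3m$ and $f_{e_0}\le\mathrm{OPT}/(300K^2)$, then

$$\langle g(f),f^*\rangle\le-\tfrac13\|f^*\|_{\ell(f)}. \tag{4}$$

Put $x_e=f_e^*/f_e\ge0$. A term $T$ contributes $G_T=T\sum_ea_{T,e}x_e$ to the inner product and $H_T=T\sum_e|a_{T,e}|x_e$ to the norm. We always have $G_T\le H_T$. There are four kinds of terms.

1. *Barriers.* These have $G_T=-H_T$. Let $Z$ be the sum of their $H_T$. By (3), and because the path of $e_0$ has at least $m/2$ arcs,
$$Z\ge\frac1{2K}\sum_ex_e\ge75Km.$$
2. *Penalties with base at most $1/2$.* Their $H_T$ sum to at most $K2^{-K}\sum_ex_e\le2K^22^{-K}Z\le Z/50$.
3. *Capacity penalties with base above $1/2$.* Here $f_e>2u_e\ge2f_e^*$, so $H_T\le KT/2$. These sum to at most $3Km/2\le Z/50$.
4. *Ratio penalties with base above $1/2$.* Here $f_e>2\rho f_{e'}$ and $f_e^*\le\rho f_{e'}^*$, so $x_e\le x_{e'}/2$. Thus
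$$G_T=KT(x_e-x_{e'})\le-\tfrac13KT(x_e+x_{e'})=-\tfrac13H_T.$$

Let $Z'$ be the sum of $H_T$ over terms of the fourth kind. The inner product is at most $-\frac{24}{25}Z-\frac13Z'$, and the norm is at most $\frac{26}{25}Z+Z'$. This proves (4).

*The Algorithm.* Keep a snapshot $\bar f$, initially equal to $f$. Give the structure of Fact A.1 the values $\bar g=g(\bar f)$ and $\bar\ell=\ell(\bar f)$. Take $\varepsilon=\kappa/(CK^2)$ for a sufficiently large absolute constant $C$.

Call Step until it returns a certificate. Whenever an arc is reported, refresh the snapshot on that arc and on its partner, if any, and update both. No other length or gradient depends on these entries.

*The Analysis.* We show by induction that $\Phi\le3m$ throughout. Before a step, every drift is at most $\varepsilon$. So every point $h$ on the segment from $f$ to $f+\Delta$ satisfies $\bar\ell_e|h_e-\bar f_e|\le2\varepsilon$. This gives $|h_e/\bar f_e-1|\le4K\varepsilon$. In particular, $h$ is positive.

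The absolute exponents of each monomial $T/f_e$ sum to at most $2K+1$. Its values at $h$ and $\bar f$ therefore differ by a factor $1\pm O(K^2\varepsilon)$. For large enough $C$,

$$|g_e(h)-\bar g_e|\le\frac{\kappa}{16}\bar\ell_e,\qquad|\ell_e(h)-\bar\ell_e|\le\frac{\kappa}{16}\bar\ell_e. \tag{5}$$

Integrating along the segment gives

$$\Phi(f+\Delta)-\Phi(f)\le-\kappa\varepsilon+\frac{\kappa\varepsilon}{16}\le-\frac{\kappa\varepsilon}2.$$

This completes the induction. Since $\Phi\ge0$, there are at most $6m/(\kappa\varepsilon)=m^{1+o(1)}$ successful steps. Each step adds at most $\varepsilon$ to the total drift, and each report removes at least $\varepsilon/2$. Hence there are at most four updates per step on average, and the total time is $m^{1+o(1)}$.

Finally, suppose that $f_{e_0}\le\mathrm{OPT}/(300K^2)$ at termination. Then (4) and (5) give $\langle\bar g,f^*\rangle\le-\frac14\|f^*\|_{\bar\ell}$, contradicting the certificate. □

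### B.3 Lemma 3.4

PROOF. (a) The constraints (2) are linear, so it suffices to treat a vertex of the polytope of marginals. A vertex is the unique maximizer of some linear function of the marginals. Such a function has the form $\sum_{a,b}(p_a+q_b)M_{ab}$. The vertex is therefore attained by the matrix that equals $w$ on $E=\{(a,b):p_a+q_b>0\}$ and 0 elsewhere.

Number the rows and columns from 1, in decreasing order of $p$ and of $q$. If $(i,j)\in E$, then $E$ contains the whole rectangle $[1,i]\times[1,j]$. For each hub $(i,j)$ with $(i,j)\in E$, let

$$E_{ij}=\{(a,b)\in E:a<2i,\ b<2j\}.$$

Every cell of $E$ lies in at least one of these sets, as we see by rounding its coordinates down to powers of two. It lies in at most $L^2$ of them. Divide its flow $w$ equally among the corresponding hubs, and give the remaining hubs zero flow.

A hub that is used has $wij/L^2\le D\le4wij$. It also has $r_a\le2wj$ and $c_b\le2wi$. These bounds imply (2).

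(b) For each hub with $D>0$, the matrix with entries $r_ac_b/D$ has marginals $r$ and $c$. By 8-feasibility, each entry is at most

$$\frac{16L^2}{i}\cdot\frac{16L^2}{j}\cdot D\le2^{13}L^4w.$$

Sum these matrices over the at most $L^2$ hubs. □

### B.4 Lemma 3.5

PROOF. Scale so that $w=1$. Write $r,c$ for the marginals, and sort the columns by decreasing $c_b$. Let $\mathrm{clip}(x)=\min(1,\max(0,x))$. Process the rows one at a time. For row $a$, choose $\theta$ such that

$$\sum_b\mathrm{clip}(c_b-\theta)=r_a.$$

Set $M_{ab}=\mathrm{clip}(c_b-\theta)$ and subtract this row from $c$. By monotonicity in $\theta$, the row is the same for every valid choice of $\theta$.

*Correctness.* We show that the remaining marginals can still be attained. Let $\mathcal C$ be the set of column-sum vectors attainable by the other unprocessed rows with their prescribed sums. It is compact, convex, and invariant under permutations of the columns. Choose $z\in[0,1]^B$ to minimize $\|c-z\|_2$ subject to $\sum_bz_b=r_a$ and $c-z\in\mathcal C$. Such a $z$ exists by induction.

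Suppose that $z_b<1$, $z_{b'}>0$, and $c_b-z_b>c_{b'}-z_{b'}$. Move a little mass from $z_{b'}$ to $z_b$. This moves $c-z$ toward the vector obtained by swapping its coordinates $b$ and $b'$. It stays in $\mathcal C$ and its norm decreases, a contradiction.

Hence there is a $\theta$ such that $c_b-z_b\le\theta$ whenever $z_b<1$, and $c_b-z_b\ge\theta$ whenever $z_b>0$. This means that $z_b=\mathrm{clip}(c_b-\theta)$, so $z$ is the row that we chose.

*Size.* Subtracting a row preserves the order of the columns. Maintain consecutive groups of columns with equal $c_b$, starting from singletons. A row is 1 on a prefix, 0 on a suffix, and constant on each group with $\theta<c_b<\theta+1$. All these middle groups then have value $\theta$, so we merge them. There are at most $|B|-1$ merges overall. The total number of intervals is thus at most $3|A|+|B|$.

*Time.* Store $c$ in a segment tree with range addition, range assignment, range sums, and search by value. The sum $\sum_b\mathrm{clip}(c_b-\theta)$ can then be evaluated in time $O(\log k)$. It is piecewise linear in $\theta$, with breakpoints in the two sorted lists $(c_b)$ and $(c_b-1)$. Binary search and interpolation find $\theta$ in time $O(\log^2k)$. □

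### B.5 Theorem 3.2

PROOF. We may assume that all bicliques are uniform and that $N$ exceeds a suitable constant. For each biclique we store the marginals of some matrix $M\in[0,w]^{A\times B}$, initially zero. Let $y_v$ be $b_v$ plus the total flow leaving $v$ minus the total flow entering $v$. The vector $y$ depends only on the marginals. Put $\mathrm{low}=\sum_v\min(y_v,0)$.

Choose any matrices with the stored marginals. The *residual network* has an arc $a\to b$ of capacity $w-M_{ab}$ and an arc $b\to a$ of capacity $M_{ab}$ for each cell of each biclique. It also has *terminal arcs* $s\to v$ of capacity $\max(-y_v,0)$ and $v\to t$ of capacity $\max(y_v,0)$. There are at most $3N^2$ arcs. Expanding the definitions shows that

$$\text{the residual capacity of the cut }\{s\}\cup S\text{ is }\ \mathrm{cut}(S)-\mathrm{low}. \tag{6}$$

So $\mathrm{gap}=\min_S\mathrm{cut}(S)-\mathrm{low}$ is the value of a maximum residual flow, whichever matrices we chose. Initially it is at most $N^{O(1)}$. Let $\delta=N^{-7}$. A phase has four steps.

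*Step 1: Compress.* Choose the matrices by Lemma 3.5. Round every positive residual capacity down to a power of two, and discard capacities below $\delta$. Call the resulting network $H$. Its maximum flow is at least $\mathrm{gap}/2-3N^2\delta$.

Split each constant interval of each row into $O(\log N)$ dyadic intervals of columns. Fix an original biclique, a dyadic interval $I$, a direction, and one of the $O(\log N)$ rounded capacities. The rows that have $I$ as a piece with that capacity form a uniform biclique with $I$. These bicliques partition the nonterminal arcs of $H$. Their total size is $O(N\log^2N)$, and they can be listed in time $N\log^{O(1)}N$.

*Step 2: Build a ratio network.* Replace each of these bicliques by its hubs, and add an arc $e_0$ from $t$ to $s$. Give $e_0$ and the noncentral hub arcs a capacity larger than the total capacity of $H$. By Lemma 3.4(a), OPT is at least the maximum flow of $H$.

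To obtain a starting point, add a vertex $o$ with arcs of capacity $\delta$ to and from every vertex of $V\cup\{s,t\}$. The resulting size is $m=O(N\log^4N)$. Send $\delta/m$ units through each hub, spread uniformly over its senders and over its receivers. Send the same amount through each terminal arc and through $e_0$. Supply all these flows from $o$ and return them to $o$. Also send $\delta/m$ around each cycle $o\to v\to o$. The sum is a strictly positive 1-feasible circulation, and all numbers satisfy the bounds of Theorem 3.3.

*Step 3: Augment.* Let $f$ be the circulation returned by Theorem 3.3. Delete $o$ and divide $f$ by $\lambda$. By Lemma 3.4(b), the hub flows now have the marginals of flows that respect the capacities of $H$. Add the forward marginals to the stored ones and subtract the backward marginals. The results are again marginals of matrices in $[0,w]^{A\times B}$.

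The scaled terminal flows respect their capacities, since $\lambda\ge8$. Each deleted arc carried at most $8\delta$. Therefore $y_v$ changes by $(f_{sv}-f_{vt})/\lambda$, up to an error of $8\delta/\lambda$. Without that error, $y_v$ would move toward zero and not cross it. Conservation at $s$ now shows that low increases by at least

$$\frac{f_{e_0}-8(|V|+1)\delta}{\lambda}.$$

*Step 4: Round.* This step only keeps the stored numbers short. Let $\eta=\delta/w_{\max}$, where $w_{\max}$ is the largest biclique capacity. Replace the marginals of each $M$ by those of the matrix with entries $(1-\eta)M_{ab}+\eta w/2$. Round them to $O(\log N)$ bits, keeping the row and column totals equal and changing each marginal by at most $\eta/6$.

If the changes are $\Delta r$ and $\Delta c$, with common total $\Delta D$, they are attained by adding $\Delta r_a/|B|+\Delta c_b/|A|-\Delta D/(|A||B|)$ to each entry. This is at most $\eta/2$ in absolute value, so the entries stay in $[0,w]$. The step changes low by $O(N^2\delta)$.

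*Convergence.* A phase takes time $N^{1+o(1)}$. For some $J=O(\log^8N)$, it achieves

$$\mathrm{gap}_{\mathrm{new}}\le(1-1/J)\,\mathrm{gap}+O(N^2\delta).$$

After $O(J\log N)$ phases, $\mathrm{gap}=O(JN^{-5})<N^{-3}$.

*Recovering the Cut.* Run Step 1 once more. Find the vertices reachable from $s$ through arcs of $H$ with capacity at least $N^{-3}$. This search scans each biclique only once. It cannot reach $t$, because $\mathrm{gap}<N^{-3}$. Let $\{s\}\cup S$ be the set that it reaches.

Every residual arc leaving this set has true capacity below $2N^{-3}$. By (6), $\mathrm{cut}(S)-\mathrm{low}\le6/N<1$. Cut values are integers and none is below low, so $S$ is optimal. □

## C. MATERIAL FOR LIMITS AND APPLICATIONS

### C.1 Finding a Long Induced Path

Two variables are *adjacent* if they occur in a common literal. A path is *induced* if only its consecutive variables are adjacent.

LEMMA C.1. *If an acyclic rule has split width greater than 1, it has an induced path with at least three edges from a variable of $\bar u$ to a variable of $\bar v$.*

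PROOF. Choose a join tree and nodes $X_0\supseteq\bar u$ and $X_d\supseteq\bar v$ so that the tree path $X_0,\ldots,X_d$ is as short as possible. Then $d\ge2$. Put $Y_i=X_{i-1}\cap X_i$.

If $Y_i\subseteq Y_{i+1}$, replacing the tree edge $X_{i-1}X_i$ by $X_{i-1}X_{i+1}$ gives a join tree with a shorter path. The reverse inclusion is excluded in the same way. The set $W=X_0\cap X_d$ lies in every $Y_i$. Since consecutive sets $Y_i$ are incomparable, every $Y_i\setminus W$ is nonempty.

By minimality, there are variables $x\in\bar u\setminus X_1$ and $y\in\bar v\setminus X_{d-1}$. They occur only at opposite ends of the tree path, or in branches attached there. So they are distinct and nonadjacent, and all their common neighbors lie in $W$. Choosing one variable from each $Y_i\setminus W$ connects $x$ to $y$ outside $W$. A shortest path outside $W$ is induced and has at least three edges. □

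### C.2 Encoding Cycles

LEMMA C.2. *Suppose that a self-join-free attractive rule has an induced path $z_0,\ldots,z_k$, where $k\ge3$, $z_0\in\bar u$, and $z_k\in\bar v$. If its MAP inference takes time $N^{c+o(1)}$, where $c\ge1$, then both triangles and directed $k$-cycles can be detected in time $m^{c+o(1)}$.*

PROOF. It suffices to detect a $k$-cycle in a digraph with layers $V_0,\ldots,V_{k-1}$, in which every arc goes to the next layer modulo $k$. General $k$-cycle detection reduces to this by color-coding [3]. Triangle detection reduces to it by taking three copies of the vertex set and inserting identity layers. Discard isolated vertices and vertices of $V_0$ with no outgoing arc. Number $V_0$ and $V_{k-1}$ consecutively from 1.

*The Database.* Each value of a path variable carries a sign $\sigma\in\{+1,-1\}$. The values are:

- for $z_0$, the triples $(p,v,\sigma)$, where $p\to v$ is an arc from $V_0$;
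- for $z_i$ with $1\le i\le k-2$, the pairs $(v,\sigma)$ with $v\in V_i$;
- for $z_{k-1}$, the pairs $(I,\sigma)$, where $I$ is a dyadic interval of $V_{k-1}$;
- for $z_k$, the triples $(v',p,\sigma)$, where $v'\to p$ is an arc into $V_0$.

Relate consecutive variables as follows.

- Relate $(p,v,\sigma)$ to $(v,\sigma)$.
- From $z_1$ to $z_{k-2}$, follow the arcs of the digraph and keep the sign.
- For $v\in V_{k-2}$, relate $(v,\sigma)$ to $(\{v'\},-\sigma)$ for each out-neighbor $v'$. Also relate it to $(I,\sigma)$ for each interval $I$ in a minimal dyadic partition of the other vertices of $V_{k-1}$.
- Relate $(I,\sigma)$ to $(v',p,\sigma)$ whenever $v'\in I$.

These relations have $O(m\log m)$ tuples. Give each variable off the path a single value. Because the path is induced, a literal contains at most two path variables, and two only if they are consecutive. Fill its table with the corresponding relation, with all values of its one path variable, or with a single tuple. Groundings now correspond exactly to paths through the relations.

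For $v\in V_1$, let $d(v)$ count the paths from $v$ to $V_{k-2}$ through successive layers, so $d(v)=1$ if $k=3$. Let $n(v,v')$ count such paths from $v$ to $v'\in V_{k-1}$. Consider the groundings with endpoints $(p,v,\sigma)$ and $(v',p',\sigma')$. There are $d(v)-n(v,v')$ of them if the signs agree, and $n(v,v')$ otherwise. In both cases the number is

$$\tfrac12d(v)+\sigma\sigma'\big(\tfrac12d(v)-n(v,v')\big). \tag{7}$$

*The Explicit Clauses.* Give every atom a time, according to its value of $z_0$ or $z_k$:

| Atom associated with $p\in V_0$ | sign $+1$ | sign $-1$ |
|---|---|---|
| $P$-atom | $2p$ | $2p+1$ |
| $Q$-atom | $2p+1$ | $2p$ |

A linear number of hard implications restricts the worlds to the sets $S_\tau$ of atoms with time at most $\tau$.

To count the groundings violated by $S_\tau$, sum (7) over the values of $z_0$ whose atoms are true and the values of $z_k$ whose atoms are false. In the term $\sigma\sigma'n(v,v')$, opposite signs cancel unless $\tau=2p$ and both endpoints belong to $p$. The count is therefore $h(\tau)-C_\tau$. Here $C_{2p}$ is the number of $k$-cycles through $p$, and $C_\tau=0$ for odd $\tau$. The remaining part is

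$$h(\tau)=\tfrac12\Big(\sum_{\text{true}}d(v)\Big)\Big(\sum_{\text{false}}1\Big)+\tfrac12\Big(\sum_{\text{true}}\sigma d(v)\Big)\Big(\sum_{\text{false}}\sigma'\Big).$$

All values $h(\tau)$ are integers, and prefix sums compute them in near-linear time. Put a unit clause on one atom of each time so that these clauses contribute a known constant minus $w\,h(\tau)$. The minimum cost is then that constant minus $w\max_\tau C_\tau$. It reveals whether there is a cycle. □

### C.3 Theorems 4.1 and 4.2

PROOF OF THEOREM 4.1. Split width 1 is covered by Theorem 3.1. Acyclic rules of larger split width are covered by Lemmas C.1 and C.2. For a cyclic rule, use hard unit clauses to make all $P$-atoms true and all $Q$-atoms false. The minimum cost is positive exactly when the join is nonempty, so Fact A.2 applies. □

PROOF OF THEOREM 4.2. The lower bound is Lemma C.2. For the upper bound, let $h=\lceil k/2\rceil$ and $\Delta=N^{1/h}$. Call a value of an internal variable $z_i$ *heavy* if it occurs in more than $\Delta$ tuples of $R_i$ or of $R_{i+1}$. There are $O(N/\Delta)$ heavy values.

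The groundings whose first heavy value is a given value of a given $z_i$ form one pair $(\alpha,\beta)$. Counting paths outward from that value computes the pair in time $O(N)$.

For the remaining groundings, list separately the paths from $z_0$ to $z_h$ and from $z_h$ to $z_k$ that contain no heavy value. There are $O(N\Delta^{h-1})$ of them. Grouping by $z_h$ gives one pair for each middle value. The network has total size $O(N^{2-1/h})$, and Theorem 3.2 applies. □

### C.4 Corollaries 4.3 and 4.4

PROOF OF COROLLARY 4.3. We use the doubling construction of roof duality [12]. Create a vertex for each atom and for its negation. A clause $\ell_1\vee\ell_2$ of weight $w$ gives arcs $\neg\ell_1\to\ell_2$ and $\neg\ell_2\to\ell_1$ of capacity $w$. A unit clause $\ell$ costs $w$ if $\ell\notin S$, and another $w$ if $\neg\ell\in S$. This is an attractive program of the same split width. Theorem 3.1 finds a minimum cut $S$.

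Extend the cut function to vectors $p$ with entries in $[0,1]$ by charging $w\max(0,p_a-p_b)$ for an arc $a\to b$. The extension is convex. It equals the expected cut obtained by thresholding $p$ uniformly at random, so $S$ minimizes it.

The extension is invariant under the reflection $p_\ell\mapsto1-p_{\neg\ell}$. On fixed points of this reflection, it equals twice the relaxed cost. Averaging $S$ with its reflection $S'$ therefore gives an optimal half-integral solution.

By submodularity, $I=S\cap S'$ and $I'=S\cup S'$ are also minimum cuts. For the set $T$ of true literals of any world, two more uses of submodularity give $\mathrm{cut}((T\cup I)\cap I')\le\mathrm{cut}(T)$. The set on the left describes that world overwritten by the integer values of our solution. □

PROOF OF COROLLARY 4.4. On $[0,\infty)$, write $g_i(x)$ as an affine function plus $\sum_j\gamma_{ij}\min(x,\theta_{ij})$. Here $\gamma_{ij}>0$ is the drop in slope at the breakpoint $\theta_{ij}$. As in [13], add a vertex $q_{ij}$ that costs $\gamma_{ij}\theta_{ij}$ inside the cut and $\gamma_{ij}\alpha_i(S)$ outside it. Minimizing over these vertices recovers $F$ up to a constant.

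For fixed $i$, the outside costs form a single pair $(\alpha_i,\beta_i)$, with $\beta_i(q_{ij})=\gamma_{ij}$. The resulting biclique network has size $O(N)$, so Theorem 3.2 applies. □

## D. EXTENDED RELATED WORK

Descent along minimum-ratio cycles, the barrier $f_e^{-1/K}$, and the use of the optimum as a witness direction come from Chen et al. [9]. We need the later structure of [8] because it permits arbitrary adaptive updates. High-power and exponential penalties are standard for packing and covering constraints [27]. Our addition is the treatment of ratios between two variable flows, and their use to model bicliques.

Repeatedly approximating a residual submodular function by a graph is the strategy of Axiotis et al. [4]. Example 1 shows why ordinary sparse graphs cannot serve this purpose for bicliques. Lemma 3.5 is a fractional form of the greedy construction behind the Gale–Ryser theorem [20].

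The compilation in Appendix B.1 uses standard factorized evaluation [2, 17], and the heavy–light argument for chains follows [3]. Adjacent bags and induced paths also govern aggregates with inequalities [1] and quantiles over joins [23]. Those problems evaluate a query. Here the same kind of condition governs optimization over all possible worlds.
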